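\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ups}{\upsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\len}{len}
\allowdisplaybreaks

\title{Completely uniformly distributed driver sequences can fail\\
for hit-and-run on high-dimensional cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dick, Rudolf and Zhu showed that a uniformly ergodic Markov chain with a fixed
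starting point has small discrepancy for most driver sequences. We establish two
limits of this result for one of their examples, the hit-and-run algorithm, on the
unit cube of any sufficiently large dimension. First, for almost every driver
sequence there is a dense set of starting points from which the discrepancy stays
bounded away from zero. Second, for every interior starting point the same failure
occurs for some driver sequence whose overlapping $k$-tuples have discrepancy of
order $n^{-1}$ up to logarithmic factors, for every $k$. Thus uniform ergodicity and
complete uniform distribution together do not imply consistency. On long boxes of
large dimension the upper limit of the discrepancy can be arbitrarily close to one.
The proofs rest on showing that hit-and-run on a high-dimensional cube has a
positive Lyapunov exponent.
\end{abstract}

\noindent\emph{AMS subject classifications.} Primary 60J22, 65C40; secondary 11K38, 37H15, 65C05.\\
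\emph{Keywords.} Markov chain quasi-Monte Carlo, hit-and-run, pull-back discrepancy,
complete uniform distribution, Lyapunov exponent.

\section{Introduction}

A Markov chain Monte Carlo algorithm approximates a distribution $\pi$ by the
empirical distribution of a trajectory. Each new state is computed by an update
function $\varphi$ from the present state and a random point of $[0,1]^s$. In Markov
chain quasi-Monte Carlo these points are taken from a deterministic driver sequence.
One would like to know which properties of the driver sequence guarantee that the
empirical distribution still converges to $\pi$.

The traditional requirement is that the sequence be completely uniformly distributed
(CUD), which means that its overlapping $k$-tuples are uniformly distributed for every
$k$. Consistency theorems for CUD sequences on finite state spaces are due to Chentsov
\cite{Ch67} and to Owen and Tribble \cite{OwTr05}. Chen, Dick and Owen \cite{ChDiOw11}
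treated continuous state spaces under coupling or contraction assumptions on $\varphi$.
Equidistribution of $k$-tuples remains the design criterion in recent work, see
\cite{DuHe25,Ha21} and the survey \cite[Section~9.2]{Ow26}.

Dick, Rudolf and Zhu \cite{DiRuZh16} assumed uniform ergodicity in place of contraction.
They proved that for a given starting point a random driver sequence yields, with high
probability, a discrepancy of order $n^{-1/2}(\log n)^{1/2}$. They also identified the
quantity which a driver sequence has to make small, its pull-back discrepancy, and
remarked that this criterion is in general different from the CUD property. For chains
which can move between any two states in one step, such as hit-and-run, Dick and Rudolf
\cite{DiRu14} later obtained driver sequences with a rate close to $n^{-1}$. In both
papers the driver sequence is chosen after the starting point, and no explicit
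construction is given. This suggests two improvements. Does a typical driver sequence
work for all starting points at once? Does uniform ergodicity force the pull-back
discrepancy to vanish for every CUD sequence, or at least for those with very well
distributed $k$-tuples?

An artificial update function shows that care is needed. If $\varphi(x;u)=mx+u \bmod 1$
with an integer $m\ge2$, then for every driver sequence some trajectory stays in
$[0,1/m]$. Here the instability has been built in. We show that both questions have a
negative answer for a standard sampler with its standard update function, namely
hit-and-run \cite[Example~2]{DiRuZh16} on the cube $(0,1)^d$, for every $d$ above an
absolute constant $d_0$.

Our results are as follows. For almost every driver sequence there is a dense set of
starting points from which the proportion of time spent in one half of the cube has
lower limit at least $1/2+\gamma$, where $\gamma>0$ depends only on $d$
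(Theorem~\ref{thm:random}). For a prescribed starting point, an arbitrarily small change
in the first term of a random driver sequence has the same effect
(Corollary~\ref{cor:first}). So does a suitable driver sequence whose $k$-tuples have
discrepancy $\mathcal O(n^{-1}(\log n)^{ks+6})$ for every $k$ (Theorem~\ref{thm:low}).
This order is optimal up to the logarithmic factor. On a sufficiently long box of
dimension $d+1$, a CUD sequence can make the upper limit of the discrepancy as close to
the trivial bound $1$ as we please (Theorem~\ref{thm:long}). The shape of the body
matters: on the Euclidean ball every CUD sequence works, provided that the generator of
the directions is continuous almost everywhere (Proposition~\ref{prop:ball}). We are not
aware of an earlier proof that a standard uniformly ergodic sampler can be inconsistent
for a CUD sequence.

The main step is to show that hit-and-run on the cube pulls nearby states apart at an
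exponential rate when they are driven by the same numbers. A short segment of states
therefore keeps growing back after it has been cut, and we can repeatedly discard the
part of it which lies in the wrong half of the cube. Repeated selection of this kind was
used by Cranston, Scheutzow and Steinsaltz \cite{CrScSt99,ScSt02} to find points of
linear speed in stochastic flows. Our use of negative moments of tangent vectors follows
an idea from \cite{BaSt88}, and Lemma~\ref{lem:growth} is a simple analogue of the growth
lemmas for billiards \cite{ChMa06}. No theorem from these works is needed.

The results are qualitative. The proof gives a very large $d_0$ and no explicit value of
$\gamma$. The bad starting points form a null set, and we do not claim that any
particular published generator fails.

The paper is organized as follows. Section~\ref{sec:back} fixes the notation.
Section~\ref{sec:exp} proves the expansion property, and Section~\ref{sec:bad} contains
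the main results. The proofs for long boxes and for the ball are in the appendix.

\section{Background and notation}\label{sec:back}

Let $G\subset\R^d$ be bounded, open and convex, and let $\pi$ be the uniform distribution
on $G$. We write $|\cdot|$ for the Euclidean norm, $\hat w=w/|w|$, and $\delta(x)$ for the
distance from $x$ to the boundary of $G$. The letters $c,C$ denote positive constants
which may depend on $d$ and may change from line to line.

\subsection{Discrepancy}

Let $\varphi$ be an update function for a transition kernel $K$, so that $\varphi(x;U)$
has law $K(x,\cdot)$ if $U$ is uniform on $[0,1]^s$. For a driver sequence
$\mathcal U=(u_t)_{t\ge1}$ put $\varphi_0(x;\mathcal U)=x$ and
$\varphi_t(x;\mathcal U)=\varphi(\varphi_{t-1}(x;\mathcal U);u_t)$. Let
$P_n=(\varphi_t(x;\mathcal U))_{1\le t\le n}$. The class $\mathscr A$ of test sets consists
of the sets $G\cap\prod_{k}(-\infty,\xi_k)$.

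\begin{definition}[Discrepancy and pull-back discrepancy]
We set
\begin{align*}
D^*_{\mathscr A,\pi}(P_n)&=\sup_{A\in\mathscr A}
\Big|\frac1n\sum_{t=1}^n 1_A(\varphi_t(x;\mathcal U))-\pi(A)\Big|,\\
D^*_{\mathscr A,\varphi}(\mathcal U_n)&=\sup_{A\in\mathscr A}
\Big|\frac1n\sum_{t=1}^n \big[1_A(\varphi_t(x;\mathcal U))-K^t(x,A)\big]\Big|.
\end{align*}
\end{definition}

If $\|K^t(x,\cdot)-\pi\|_{\rm tv}\le M\alpha^t$ with $\alpha<1$, these two quantities differ
by at most $\alpha M/(n(1-\alpha))$, see \cite[Corollary~2]{DiRuZh16}. All our statements
about limits of $D^*_{\mathscr A,\pi}(P_n)$ therefore also hold for the pull-back discrepancy.

\begin{definition}[Complete uniform distribution]
Let $D_n^{(k)}(\mathcal U)$ be the star-discrepancy in $[0,1]^{ks}$ of the points
$(u_t,\dots,u_{t+k-1})$, $1\le t\le n$. The sequence $\mathcal U$ is CUD if
$D_n^{(k)}(\mathcal U)\to0$ as $n\to\infty$ for every $k$.
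\end{definition}

In this case the scalar sequence obtained by listing the coordinates of $u_1,u_2,\dots$ is
CUD as well. Almost every sequence is CUD, and changing finitely many terms preserves the
property.

\subsection{The hit-and-run algorithm}

Let $\psi\colon[0,1]^{s-1}\to\mathbb S^{d-1}$ be a Borel map which carries Lebesgue measure
to the uniform distribution on the sphere. For $u=(v,\ups)\in[0,1]^{s-1}\times[0,1]$ let
$\theta=\psi(v)$, and let $\{x+t\theta\colon t_-<t<t_+\}$ be the chord of $G$ through $x$.
The update function of hit-and-run is
\begin{equation}\label{eq:update}
\varphi(x;u)=x+\big(\ups t_++(1-\ups)t_-\big)\theta .
\end{equation}
This is the function of \cite[Example~2]{DiRuZh16}, with the two ends of the chord labelled
according to the direction $\theta$. It is continuous in $x\in G$ and does not change if
$\theta$ is multiplied by a positive number. It takes values in $G$ if $0<\ups<1$, which will
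hold for all driver sequences that we construct.

By polar coordinates, $K(x,\cdot)$ has the symmetric Lebesgue density
\begin{equation}\label{eq:density}
y\mapsto \frac{2}{\omega_d\,\len(x,y)\,|x-y|^{d-1}},
\end{equation}
see \cite{Sm84}. Here $\omega_d$ is the area of $\mathbb S^{d-1}$ and $\len(x,y)\ge2\delta(x)$
is the length of the chord through $x$ and $y$. Since $\delta$ is concave along each chord,
\begin{equation}\label{eq:concave}
\delta(\varphi(x;u))\ge\min\{\ups,1-\ups\}\,\delta(x).
\end{equation}

From here until Subsection~\ref{sec:body} we take $G=(0,1)^d$. Then \eqref{eq:density} gives
\begin{equation}\label{eq:kernel}
c\,\pi(B)\le K(x,B)\le C\,\pi(B)^{1/d}/\delta(x)
\end{equation}
for all Borel sets $B\subseteq G$. The lower bound shows that $K$ is uniformly ergodic. By
Scheff\'e's lemma, $KF(x)=\int F(y)K(x,\rd y)$ is continuous on $G$ for every bounded Borel
function $F$.

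Suppose that no coordinate of $\theta$ vanishes. Let $t_k^-<0<t_k^+$ be the two solutions of
$x_k+t\theta_k\in\{0,1\}$, so that $t_+=\min_k t_k^+$ and $t_-=\max_k t_k^-$. Put
\[
\Gamma=\Gamma(x,\theta)=\frac15\min\Big\{1,\ \min_{k\ne l}\Big|\log\frac{t_k^+}{t_l^+}\Big|,\
\min_{k\ne l}\Big|\log\frac{t_k^-}{t_l^-}\Big|\Big\}.
\]
For a uniform direction, $\log|\theta_k/\theta_l|$ has a bounded density and is independent of
the signs of the coordinates. Hence $\PP(\Gamma<\eps)\le C\eps$ uniformly in $x$.

If $\Gamma>0$, there are unique \emph{exit indices} $i,j$ with $t_+=t_i^+$ and $t_-=t_j^-$.
Moving $x$ by at most $\Gamma\delta(x)$ multiplies each $t_k^\pm$ by a factor in
$[1-\Gamma,1+\Gamma]$, and so leaves $i$ and $j$ unchanged. Thus $\varphi(\cdot\,;u)$ is affine
on the closed ball of radius $\Gamma\delta(x)$ about $x$. Its linear part $L=L(x,u)$ is
\begin{equation}\label{eq:L}
Lw=w-\sigma(w)\theta,\qquad
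\sigma(w)=\ups\,\frac{w_i}{\theta_i}+(1-\ups)\,\frac{w_j}{\theta_j}.
\end{equation}
For a unit vector $w$ we have
$(1-\langle w,\theta\rangle^2)^{1/2}\le|Lw|\le1+\max_k|\theta_k|^{-1}$. Therefore, for a uniform
random $u$,
\begin{equation}\label{eq:moments}
\EE\big(|Lw|^{1/2}+|Lw|^{-1/2}+\Gamma^{-1/2}\big)\le C
\qquad\text{for all }x\in G,\ |w|=1 .
\end{equation}

\section{On the expansion of the update function}\label{sec:exp}

By \eqref{eq:L} we have $|Lw|^2=|w|^2-2\sigma\langle w,\theta\rangle+\sigma^2$ with
$\sigma=\sigma(w)$. The last term lengthens $w$, and the middle term could cancel this gain. We
show that it does not, because once the moduli $|\theta_k|$ are known, $\sigma$ typically
depends on only a few of their signs. Let
\[
p(x)=\min_{1\le k\le d}\PP(k\in\{i,j\}),
\]
where $i,j$ are the exit indices at $x$ for a uniform direction.

\begin{lemma}\label{lem:one}
There are absolute constants $c_0,C_0>0$ such that for all $d\ge2$, $x\in G$ and $|w|=1$,
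\[
\EE\log|Lw|\ge \frac{p(x)}{512}-C_0e^{-c_0d}.
\]
\end{lemma}

\begin{proof}
Put $\kappa=\langle w,\theta\rangle$, $\bar\sigma=\min\{1,|\sigma|\}$ and
$b=2\sigma/(1+\sigma^2)$. Then $|b|\le\min\{1,2\bar\sigma\}$ and
$|Lw|^2=(1+\sigma^2)(1-b\kappa)$. If $|\kappa|\le1/4$, this gives
\[
\log|Lw|^2\ge\tfrac12\bar\sigma^2-b\kappa-(b\kappa)^2\ge\tfrac14\bar\sigma^2-b\kappa .
\]
Since always $|Lw|^2\ge1-\kappa^2$, we obtain in all cases
\begin{equation}\label{eq:pointwise}
\log|Lw|^2\ge\tfrac14\bar\sigma^2-b\kappa-\big(2-\log(1-\kappa^2)\big)1_{|\kappa|>1/4}.
\end{equation}

Let $a_k=\min\{1,|w_k/\theta_k|\}$. If $\ups$ gives weight at least $3/4$ to that one of
$w_i/\theta_i$ and $w_j/\theta_j$ which has the larger modulus, then $|\sigma|$ is at least half
of this modulus. Hence
\begin{equation}\label{eq:gain}
\EE(\bar\sigma^2\mid\theta)\ge\frac1{16}\max\{a_i,a_j\}^2\ge\frac1{32}\sum_{k\in\{i,j\}}a_k^2 .
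\end{equation}

To estimate $\EE(b\kappa)$ we condition on $|\theta_1|,\dots,|\theta_d|$, and write $\EE'$ and
$\PP'$ for the conditional expectation and probability. Reflecting coordinates, we may assume
that $x_k\le1/2$ for all $k$. Coordinate $k$ reaches its nearer facet after time
$\tau_k=x_k/|\theta_k|$ in one direction of the chord, and its farther facet after time
$\tau_k'=(1-x_k)/|\theta_k|\ge\tau_k$ in the other. The sign $\eps_k$ of $\theta_k$ decides which
direction is which. These signs are independent and fair. Almost surely there are no ties
between times belonging to different coordinates.

Relabel the coordinates so that $\tau_1<\dots<\tau_d$. Let $l$ minimize $\tau'_l$, and let $m$ be
the number of indices $k$ with $\tau_k\le\tau'_l$. Note that $l\le m$. Let $N$ be the first
$k\le m$ with $\eps_k\ne\eps_1$. If there is such a $k$, then $\{i,j\}=\{1,N\}$. If there is none,
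put $N=m$; in this case $\{i,j\}=\{1,l\}$. Thus $N$ is a stopping time for the signs, $i,j\le N$,
and $\sigma$ is determined by $\ups$ and $\eps_1,\dots,\eps_N$. Moreover, for $k\le m$,
\[
\PP'(N\ge k)\le2^{2-k},\qquad \PP'(k\in\{i,j\})\ge2^{1-k}.
\]
Set $Q=\sum_{k\le m}2^{-k}a_k^2$. Then \eqref{eq:gain} gives $\EE'\bar\sigma^2\ge Q/16$.

The signs after time $N$ are still fair, so $\EE'(b\kappa)=\EE'(b\sum_{k\le N}w_k\theta_k)$. We
have $|w_k\theta_k|\le\|\theta\|_\infty a_k$ and $|b|\le2\sum_{k\le N}a_k$. It follows that
\begin{align*}
|\EE'(b\kappa)|&\le2\|\theta\|_\infty\,\EE'\Big(\sum_{k\le N}a_k\Big)^2
\le8\|\theta\|_\infty\sum_{k,k'\le m}(2^{-k/2}a_k)(2^{-k'/2}a_{k'})\,2^{-|k-k'|/2}\\
&\le48\|\theta\|_\infty Q\le768\|\theta\|_\infty\,\EE'\bar\sigma^2 ,
\end{align*}
where we used $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$. As $|b\kappa|\le1$, we conclude that
\[
|\EE(b\kappa)|\le\tfrac18\EE\bar\sigma^2+\PP(\|\theta\|_\infty>10^{-4}).
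\]

For every unit vector $y$ we have $\PP(|\langle y,\theta\rangle|>t)\le2e^{-dt^2/2}$, and
$\EE\log^2(1-\kappa^2)$ is bounded uniformly in $d$. Hence both
$\PP(\|\theta\|_\infty>10^{-4})$ and the expectation of the last term of \eqref{eq:pointwise} are
exponentially small in $d$. This proves
$\EE\log|Lw|\ge\frac1{16}\EE\bar\sigma^2-C_0e^{-c_0d}$. Finally $a_k\ge|w_k|$, so
\eqref{eq:gain} gives $\EE\bar\sigma^2\ge p(x)/32$.
\end{proof}

The next lemma shows that, on average, the first term in Lemma~\ref{lem:one} dominates the second.

\begin{lemma}\label{lem:p}
For all sufficiently large $d$ we have $\int_Gp\,\rd\pi\ge\exp(-5d^{2/3})$.
\end{lemma}

\begin{proof}
Represent the direction by a standard Gaussian vector $Z$. Let $R=d^{1/3}$ and
$y_l=\min\{x_l,1-x_l\}$. If $|Z_k|\ge R$ and $|Z_l|<Ry_l$ for all $l\ne k$, then $i=j=k$. Hence
\[
p(x)\ge\PP(|Z_1|\ge R)\prod_{l=1}^d\PP(|Z_l|<Ry_l).
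\]
Under $\pi$ the $y_l$ are independent and uniform on $[0,1/2]$, so each factor of the product has
mean at least $1-2/R$. For large $d$ we obtain
$\int p\,\rd\pi\ge e^{-R^2}(1-2/R)^d\ge e^{-5d^{2/3}}$.
\end{proof}

Fix $d_0\ge3$ such that $\lambda:=\frac1{512}\int p\,\rd\pi-C_0e^{-c_0d}>0$ for all $d\ge d_0$.
From now on we assume $d\ge d_0$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]^s$.

\begin{proposition}[Expansion]\label{prop:exp}
Let $X_0=x$, $X_t=\varphi(X_{t-1};U_t)$ and $L_t=L(X_{t-1},U_t)$. For all $x\in G$, $|w|=1$ and
$n\ge0$,
\begin{equation}\label{eq:lyap}
\EE\log|L_n\cdots L_1w|\ge\lambda n-C .
\end{equation}
For every sufficiently small $\eta\in(0,1/8]$ there are $q<1$ and $C$, independent of $x,w,n$,
such that
\begin{equation}\label{eq:negative}
\EE|L_n\cdots L_1w|^{-\eta}\le Cq^n,\qquad
\EE\,\delta(X_n)^{-\eta}\le q^n\delta(x)^{-\eta}+C .
\end{equation}
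\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:one} at each step. By uniform ergodicity, $\EE p(X_t)$ converges to
$\int p\,\rd\pi$ geometrically and uniformly in $x$. This gives \eqref{eq:lyap}.

Fix $m$ such that $\xi=\log|L_m\cdots L_1w|$ satisfies $\EE\xi\ge2$ for all $x$ and $w$. By
\eqref{eq:moments}, $\EE e^{|\xi|/2}$ is bounded uniformly in $x$ and $w$. Hence
$\EE e^{-\eta\xi}\le1-2\eta+C\eta^2\le1-\eta$ for small $\eta$. Iterating this bound, and using
\eqref{eq:moments} for the remaining steps, we get the first part of \eqref{eq:negative}.

By \eqref{eq:kernel} we have $\PP(\delta(X_1)\ge1/8)\ge c$. Together with \eqref{eq:concave} this
yields
\[
\EE\,\delta(X_1)^{-\eta}\le8^\eta+\big(\EE\min\{\ups,1-\ups\}^{-\eta}-c\big)\,\delta(x)^{-\eta}.
\]
The factor in brackets is less than $1$ for small $\eta$, and the second part follows.
\end{proof}

We fix such an $\eta$.

\section{On the existence of bad driver sequences}\label{sec:bad}

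A single test set suffices. Let
\[
A=\{x\in G\colon x_1<1/2\},\qquad f=1_A-\tfrac12,\qquad h=\sum_{t\ge1}K^tf,\qquad g=f+h .
\]
The series converges uniformly, and $Kg=h$. In particular $h$ is bounded and continuous on $G$,
whereas $g$ has a jump of size $1$ across the hyperplane $x_1=1/2$.

\subsection{Following a segment of states}\label{sec:seg}

Put $\rho(x)=\min\{\delta(x),|x_1-1/2|\}$.

\begin{definition}[Admissible segment]
The closed segment $S(x,w)=[x-w,x+w]$ with center $x\in G$ is admissible if $0<|w|\le\rho(x)/2$.
\end{definition}

An admissible segment lies in $G$, and $f$ is constant on it. The \emph{ordinary step} with driver
$u$ replaces $S(x,w)$ by $S(x',w')$, where $x'=\varphi(x;u)$, $w'=\beta Lw$, and $\beta$ is the
largest number in $(0,1]$ with
\[
\beta|w|\le\Gamma\delta(x)\qquad\text{and}\qquad\beta|Lw|\le\rho(x')/2 .
\]
This is defined for almost every $u$. The new segment is admissible and is contained in
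$\varphi(S(x,w);u)$.

\begin{lemma}[Growth]\label{lem:growth}
Let $S(X_n,W_n)$ be obtained from an admissible segment $S(x,w)$ by $n$ ordinary steps with drivers
$U_1,\dots,U_n$. Then
\[
\EE|W_n|^{-\eta}\le C(n+1)q^n|w|^{-\eta}+C .
\]
\end{lemma}

\begin{proof}
In one step,
\begin{equation}\label{eq:Xi}
|w'|^{-\eta}\le|L\hat w|^{-\eta}|w|^{-\eta}+\Xi,\qquad
\Xi=\big(|L\hat w|\,\Gamma\delta(x)\big)^{-\eta}+\big(\rho(x')/2\big)^{-\eta}.
\end{equation}
Given $\theta$, the first coordinate of $x'$ is uniform on an interval of length at least
$2\delta(x)|\theta_1|$. Together with \eqref{eq:concave} this gives
\begin{equation}\label{eq:rho}
\EE\,\rho(x')^{-a}\le C\delta(x)^{-a},\qquad 0<a\le1/2 .
\end{equation}
By \eqref{eq:moments} and the Cauchy--Schwarz inequality, $\EE\,\Xi\le C\delta(x)^{-\eta}$.

Let $\Xi_t$ be the value of $\Xi$ in step $t$. Iteration of \eqref{eq:Xi} gives
\[
|W_n|^{-\eta}\le|L_n\cdots L_1\hat w|^{-\eta}|w|^{-\eta}
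+\sum_{t=1}^n|L_n\cdots L_{t+1}\widehat W_t|^{-\eta}\,\Xi_t .
\]
By the Markov property and \eqref{eq:negative}, the $t$-th term of the sum has expectation at most
$Cq^{n-t}(q^{t-1}\delta(x)^{-\eta}+1)$. Since $\delta(x)\ge|w|$, the assertion follows.
\end{proof}

When the segment is not too short, its image has a chance of crossing the hyperplane $x_1=1/2$. We
can then move the center into $A$.

\begin{lemma}[Switching]\label{lem:switch}
For every $\ell>0$ there are $\ell',p_0>0$ with the following property. Let $S(x,w)$ be admissible
with $|w|\ge\ell$. Then for all $u$ in a set of measure at least $p_0$ there is an admissible
segment $S(x',w')\subseteq\varphi(S(x,w);u)$ with
\[
|w'|\ge\ell'\qquad\text{and}\qquad g(x')\ge g(\varphi(x;u))+\tfrac12 .
\]
The set and the segment can be chosen by a rule which is Borel in $(x,w,u)$.
\end{lemma}

\begin{proof}
Fix $(x,w)$. We first claim that there are $\theta$ and $\ups\in(0,1)$, with $\Gamma>0$, for which
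$y=\varphi(x;u)$ satisfies $y_1=1/2$ and $(Lw)_1\ne0$.

Suppose not. Consider directions scaled so that $\theta_1=1/2-x_1$; a positive scaling changes
neither $L$ nor $\Gamma$. Fix $k\ne1$ and $e\in\{0,1\}$. Aim $\theta$ at a generic point of the
facet $\{y_k=e\}$ on the other side of the hyperplane. Then $\Gamma>0$, $i=k$ and
$t_+=(e-x_k)/\theta_k>1$. Also $t_-=(e'-x_j)/\theta_j$ for some $j$ and $e'\in\{0,1\}$. These
formulas persist under small changes of $\theta_k$. Determine $\ups$ by $\ups t_++(1-\ups)t_-=1$,
so that $y_1=1/2$. With $a=w_k/(e-x_k)$ and $b=w_j/(e'-x_j)$ we find
\[
\sigma(w)=\ups t_+a+(1-\ups)t_-b=b+(a-b)\,(1-t_-)\,\frac{t_+}{t_+-t_-}.
\]
The coefficient of $a-b$ is not constant in $\theta_k$. Indeed, if $j\ne k$, then $t_-$ is fixed and
$t_+$ varies, and if $j=k$, then the fraction is fixed and $t_-$ varies. By assumption, however,
$\sigma(w)=w_1/\theta_1$ is constant. Hence $a=b=w_1/\theta_1$, that is,
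$w_k=(e-x_k)w_1/\theta_1$. This holds for both values of $e$ and for every $k\ne1$. It forces
$w=0$, and the claim is proven.

Take $\theta,\ups$ as in the claim. Choose $\beta$ with $\beta(Lw)_1<0$ and $|\beta|\le1/2$ small,
and then $\beta'\in(0,|\beta|]$ small. Then $x'=y+\beta Lw$ and $w'=\beta'Lw$ satisfy, for some
$\ell'>0$,
\[
2|\beta||w|<\Gamma\delta(x),\qquad x'\in A,\qquad|h(x')-h(y)|<\tfrac12,\qquad
\ell'<|w'|<\rho(x')/2 .
\]
A small change of $\ups$ preserves these conditions and achieves $y_1>1/2$ in addition. With
$\beta,\beta',\ell'$ fixed, all the conditions then hold on a product of neighborhoods of $(x,w)$
and of $(\theta,\ups)$. They imply that $S(x',w')$ is the image of
$S(x+\beta w,\beta'w)\subseteq S(x,w)$ and that $g(x')-g(y)>1/2$. The set of pairs with
$\ell\le|w|\le\rho(x)/2$ is compact, so finitely many such neighborhoods cover it.
\end{proof}

We now combine the two kinds of steps.

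\begin{proposition}\label{prop:select}
There are $\gamma,\ell\in(0,1/8]$ and $C$, depending only on $d$, such that the following holds. For
every admissible $S_0=S(x,w)$ there are, almost surely, admissible segments $S_t=S(X_t,W_t)$, given
by Borel functions of $(x,w,U_1,\dots,U_t)$, with $S_t\subseteq\varphi(S_{t-1};U_t)$ and, for all $n$,
\begin{align}
\PP\Big(\sum_{t=1}^nf(X_t)<\gamma n\Big)&\le C|w|^{-\eta}e^{-\gamma n},\label{eq:bias}\\
\PP\big(|W_t|<\ell\text{ for all }t\in[\gamma n,n]\big)&\le C|w|^{-\eta}e^{-\gamma n}.\label{eq:return}
\end{align}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:growth} there are $T$ and $C_1\ge1$ such that $T$ ordinary steps give
$\EE|W_T|^{-\eta}\le\frac14|w|^{-\eta}+C_1$. Define $\ell$ by $\ell^{-\eta}=4C_1$, and divide time into
blocks of length $T$. If $|W_{mT}|\ge\ell$, we make an \emph{attempt} in step $mT+1$. It
\emph{succeeds} if $U_{mT+1}$ lies in the set from Lemma~\ref{lem:switch}, and then we take the segment
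provided by that lemma. All other steps are ordinary.

Let $V_m=|W_{mT}|^{-\eta}\ge1$. In a block without an attempt, the conditional expectation of $V_{m+1}$
is at most $V_m/2$. In a block with an attempt it is at most a constant $C_2\ge1$, by
Lemma~\ref{lem:growth} and the bound $|w'|\ge\ell'$. Let $I_N$ and $J_N$ be the numbers of attempts and
successes in the first $N$ blocks. Then $V_N2^N(2C_2)^{-I_N}$ is a supermartingale. If $c_1>0$ is
defined by $(2C_2)^{c_1}=\sqrt2$, Markov's inequality gives
\begin{equation}\label{eq:attempts}
\PP(I_N\le c_1N)\le|w|^{-\eta}\,2^{-N/2}.
\end{equation}
With $N=\lfloor n/T\rfloor$, this implies \eqref{eq:return} for small $\gamma$ and large $C$.

Let $Y_t=\varphi(X_{t-1};U_t)$. Since $f=g-h$,
\[
\sum_{t=1}^nf(X_t)=\sum_{t=1}^n\big(g(X_t)-g(Y_t)\big)+\sum_{t=1}^n\big(g(Y_t)-h(X_{t-1})\big)
+h(X_0)-h(X_n).
\]
The first sum on the right is at least $J_N/2$. The second is a martingale with bounded increments,
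because $Kg=h$. Also $J_N-p_0I_N$ is a submartingale with bounded increments. We apply Azuma's
inequality to both and use \eqref{eq:attempts}. Outside an event of probability at most
$C|w|^{-\eta}e^{-cn}$, we have $J_N\ge p_0c_1N/2$ and the second sum is at least $-p_0c_1N/8$. Then
$\sum_{t\le n}f(X_t)\ge p_0c_1N/8-2\|h\|_\infty$, which proves \eqref{eq:bias}.
\end{proof}

\begin{remark}\label{rem:lift}
The centers $X_t$ do not form a trajectory. However, the inclusions
$S_t\subseteq\varphi(S_{t-1};U_t)$ show that the sets
\[
\{y\in S_0\colon\varphi_t(y;\mathcal U)\in S_t\text{ for all }t\le n\},\qquad\mathcal U=(U_t)_{t\ge1},
\]
are nonempty. They are compact and decrease with $n$. So there is $y\in S_0$ whose trajectory lies in
$S_t$ at every time $t$. It satisfies $f(\varphi_t(y;\mathcal U))=f(X_t)$ for all $t$.
\end{remark}

\subsection{Random driver sequences}

For each fixed starting point the discrepancy tends to zero for almost every driver sequence. Our first
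theorem shows that the two quantifiers cannot be interchanged.

\begin{theorem}\label{thm:random}
Let $d\ge d_0$, let $G=(0,1)^d$ and let $\varphi$ be given by \eqref{eq:update}. There is $\gamma>0$,
depending only on $d$, such that for almost every driver sequence $\mathcal U$ the starting points $x$ with
\begin{equation}\label{eq:fail}
\liminf_{n\to\infty}\frac1n\sum_{t=1}^n1_A(\varphi_t(x;\mathcal U))\ge\frac12+\gamma
\end{equation}
are dense in $G$. For each of them, $\liminf_nD^*_{\mathscr A,\pi}(P_n)\ge\gamma$ and
$\liminf_nD^*_{\mathscr A,\varphi}(\mathcal U_n)\ge\gamma$.
\end{theorem}

\begin{proof}
By \eqref{eq:bias}, the Borel--Cantelli lemma and Remark~\ref{rem:lift}, a given admissible segment almost
surely contains a point satisfying \eqref{eq:fail}. Apply this to the countably many admissible segments
with rational end points.
\end{proof}

\begin{corollary}\label{cor:first}
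In the setting of Theorem~\ref{thm:random}, fix $x\in G$ and $\eps>0$. For almost every driver sequence one
can change the last coordinate of the first term by at most $\eps$ so that \eqref{eq:fail} holds.
\end{corollary}

\begin{proof}
Let $y=\varphi(x;U_1)$, let $\theta$ be the direction belonging to $U_1$, and put
\begin{equation}\label{eq:first}
w=\min\{\eps\delta(x),\rho(y)/2\}\,\theta .
\end{equation}
Almost surely $S(y,w)$ is admissible. It lies on a chord of length at least $2\delta(x)$, so each of its
points is reached from $x$ after a change of $\ups$ by at most $\eps$. Apply the preceding proof to this
segment and to $U_2,U_3,\dots$.
\end{proof}

Consequently, no property which holds for almost every sequence and is insensitive to the first term can
guarantee that the pull-back discrepancy tends to zero. Complete uniform distribution is such a property.

\subsection{Driver sequences of low discrepancy}

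The sequences in Corollary~\ref{cor:first} are only as well distributed as random ones. Levin \cite{Le99}
constructed CUD sequences whose discrepancy in every dimension is of order $n^{-1}$ up to logarithms. We
now show that this stronger property does not suffice either.

\begin{theorem}\label{thm:low}
In the setting of Theorem~\ref{thm:random}, for every $x\in G$ there is a driver sequence $\mathcal U$ which
satisfies \eqref{eq:fail} and, for every $k\ge1$,
\[
D_n^{(k)}(\mathcal U)=\mathcal O\big(n^{-1}(\log n)^{ks+6}\big),\qquad n\to\infty .
\]
\end{theorem}

\begin{proof}
We interleave randomly shifted Kronecker sequences and then perturb the result. Call the indices
$2^m\le t<2^{m+1}$ the $m$-th epoch, and put $\eps_m=4^{-m}$. Let $\alpha_{m,r}$ and $\beta_{m,r}$, for
$m\ge1$ and $0\le r<m^2$, be independent and uniform on $[0,1)^s$. For $t=2^m+jm^2+r$ in the $m$-th epoch, set
\[
U_t^*=j\alpha_{m,r}+\beta_{m,r}\bmod1 .
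\]
For large $m$, any $m^2$ consecutive terms starting in the $m$-th epoch involve different shifts $\beta$. So
they are independent and uniform. A \emph{perturbation} is a sequence in $[0,1)^s$ which, for all large $m$,
differs from $(U_t^*)$ by at most $\eps_m$ in each coordinate during the $m$-th epoch.

\emph{Step 1. Almost surely, every perturbation satisfies the discrepancy bound.} Fix $k$ and put $e=ks$. The
Erd\H os--Tur\'an--Koksma inequality \cite[Theorem~1.21]{DrTi97} states that the discrepancy $D$ of $Q$ points in
$[0,1)^e$ satisfies, for every integer $M\ge1$,
\[
QD\le C_e\Big(\frac QM+\sum_{0<\|\nu\|_\infty\le M}\frac{|\Sigma_\nu|}{\prod_l\max\{1,|\nu_l|\}}\Big),
\]
where $\Sigma_\nu$ is the Weyl sum of the points with frequency $\nu\in\mathbb Z^e$. Take $m$ large and $M=2^m$.
The $k$-tuples of $(U_t^*)$ which lie in the $m$-th epoch and start at residue $r$ form a progression
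$ja+b\bmod1$, where $a$ is uniform on $[0,1)^e$. For any initial part of this progression and any perturbation,
\[
|\Sigma_\nu|\le\min\big\{2^m,\operatorname{dist}(\langle\nu,a\rangle,\mathbb Z)^{-1}\big\}+C_e .
\]
The right side has expectation $\mathcal O(m)$. Summing over $\nu$ and over the $m^2$ residues, we obtain a random
bound with expectation $\mathcal O(m^{e+3})$ for the unnormalized discrepancy of every initial part of the epoch.
By Markov's inequality and the Borel--Cantelli lemma, this bound is $\mathcal O(m^{e+5})$ almost surely. Fewer than
$k$ tuples cross the end of each epoch. Summation over $m\le\log_2n$ completes this step.

\emph{Step 2. Few states cannot be steered.} Let $t$ be an index in the $m$-th epoch, with $m$ large, and let
$y\in G$ be a possible state at time $t-1$. Form the segment \eqref{eq:first} from the state $y$, the driver $U_t^*$
and $\eps=\eps_m$. By \eqref{eq:rho} we have $\EE|w|^{-\eta}\le C(\eps_m\delta(y))^{-\eta}$. Apply the construction
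of Proposition~\ref{prop:select} to this segment with the drivers $U^*_{t+1},\dots,U^*_{t+m^2-1}$. Call $y$
\emph{good for $t$} if the construction is defined and there is $n'\in[\gamma(m^2-1),m^2-1]$ with
\[
|W_{n'}|\ge\ell\qquad\text{and}\qquad\sum_{r=1}^{n'}f(X_r)\ge\gamma n' .
\]
Let $B_t$ be the random set of all other states. By \eqref{eq:return}, by \eqref{eq:bias} summed over $n'$, and by
Fubini's theorem,
\[
\EE\,\pi(B_t)\le C\eps_m^{-\eta}e^{-\gamma^2m^2}\int_G\delta^{-\eta}\,\rd\pi\le C4^me^{-\gamma^2m^2}.
\]
Thus, almost surely, $\pi(B_t)\le e^{-\gamma^2m^2/2}$ for all large $m$ and all $t$ in the $m$-th epoch. Fix a
realization with this property and with the property of Step~1.

\emph{Step 3. Choice of the perturbation.} Suppose that the state $y$ at time $t-2$ has $\delta(y)\ge\ell$, where
$t$ lies in the $m$-th epoch and $m$ is large. By \eqref{eq:kernel},
\[
K(y,B_t)\le C\ell^{-1}e^{-\gamma^2m^2/(2d)}<\eps_m^s .
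\]
The points of $(0,1)^s$ within $\eps_m$ of $U^*_{t-1}$ in each coordinate have measure at least $\eps_m^s$. So we
can choose $u_{t-1}$ among them such that the state at time $t-1$ is good for $t$.

As in Remark~\ref{rem:lift} and Corollary~\ref{cor:first}, we then change the last coordinate of $U_t^*$ by at most
$\eps_m$ so that the trajectory lies in $S_r$ at time $t+r$, for $0\le r\le n'$. The terms
$U^*_{t+1},\dots,U^*_{t+n'}$ are left unchanged. During these $n'+2$ steps the sum of $f$ along the trajectory grows
by at least $\gamma n'-1$. The last state lies in $S_{n'}$, so it again has $\delta\ge\ell$, and the procedure can be
repeated.

By the lower bound in \eqref{eq:kernel}, we can choose finitely many initial terms which lead from $x$ into
$\{\delta\ge\ell\}$ at a sufficiently late time. The lengths $n'$ tend to infinity and are
$\mathcal O((\log t)^2)$. Hence the resulting perturbation satisfies \eqref{eq:fail}.
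\end{proof}

\subsection{Dependence on the convex body}\label{sec:body}

The constant $\gamma$ above may be very small. If one side of the cube is stretched, the error can become almost as
large as a discrepancy can be. The proof is in Appendix~\ref{app:long}.

\begin{theorem}\label{thm:long}
Let $d\ge d_0$ and $\eps>0$. For all sufficiently large $H$, hit-and-run on the box
$G_H=(0,1)^d\times(-H,H^2)$ has, for every starting point in $G_H$, a CUD driver sequence with
\[
\limsup_{n\to\infty}D^*_{\mathscr A,\pi}(P_n)\ge1-\eps .
\]
\end{theorem}

High dimension alone is not the cause. On the ball the update function is nonexpansive in a suitable metric, so that
a contraction argument in the manner of \cite{ChDiOw11} applies. We give it in Appendix~\ref{app:ball}.

\begin{proposition}\label{prop:ball}
Let $G$ be the Euclidean unit ball in $\R^d$, $d\ge2$, and let $\psi$ be continuous almost everywhere. Then
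hit-and-run satisfies $D^*_{\mathscr A,\pi}(P_n)\to0$ for every starting point and every CUD driver sequence.
\end{proposition}

We do not know the smallest dimension in which CUD sequences can fail for hit-and-run on some convex body.

\appendix

\section{Proof of Theorem~\ref{thm:long}}\label{app:long}

We again follow a segment of states, and now keep the part of it which is closer to height zero. Let $H\ge100$.
Constants $c,C$ depend only on $d$ unless further parameters are displayed. In particular they do not depend on $H$.

\subsection*{The chain}

Write a state as $(x,z)$ with $x\in(0,1)^d$ and height $z$. The functions $\delta(x)$ and $\rho(x)$ keep their meaning
for the cube. Let $e(z)=\min\{z+H,H^2-z\}$ be the distance to the two ends of the box, and let
$\delta_H=\min\{\delta(x),e(z)\}$. We put $\sgn0=1$.

Scale the random direction to $(\theta,\zeta)$ with $|\theta|=1$. Then $\theta$ is uniform on $\mathbb S^{d-1}$. The
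variable $\zeta$ is independent of $\theta$ and symmetric, and it has a positive density and a finite second moment.
Along a chord the height varies by at most $\Delta=\sqrt d\,|\zeta|$. If the chord meets neither end, then $x$ makes a
hit-and-run step in the cube.

One step from $(x,z)$ to $(x',z')$ satisfies
\begin{gather}
\sgn(z)\,\EE(z'-z)\le C/H,\label{eq:A1}\\
\PP\big(\delta_H(x',z')\ge1/8,\ \ 1\le\sgn(z)(z-z')\le2\big)\ge c .\label{eq:A2}
\end{gather}
To see \eqref{eq:A1}, let $z\ge0$; the other case is the same. The mean of $z'$ is the mean height of the midpoint of
the chord. In the infinite cylinder $(0,1)^d\times\R$ it equals $z$, by the symmetry of $\zeta$. The upper end can only
lower the midpoint. The lower end raises it by at most $\Delta1_{\Delta\ge H}$, which has mean at most $C/H$.

For \eqref{eq:A2}, consider the points $(x',z')$ in the stated set with $|x'-x|\ge1/8$. They have volume at least $c$.
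The corresponding chords have length at most $C$, so the density \eqref{eq:density} is at least $c$ there.

By \eqref{eq:A2} and \eqref{eq:concave}, the proof of the second bound in \eqref{eq:negative} applies to $\delta_H$,
with constants independent of $H$. We decrease $\eta$ if necessary.

\subsection*{The segments}

A segment with center $(x,z)$ and half-axis $(w,w_0)$ is now called admissible if $0<|w|\le\rho(x)/2$ and
$|w_0|\le\min\{1,e(z)/2\}$.

In the infinite cylinder, where $e=\infty$, the linear part of the update is
$(w,w_0)\mapsto(Lw,w_0-\sigma(w)\zeta)$. We define the ordinary step as in Subsection~\ref{sec:seg}, with the further
requirement $\beta|w_0-\sigma(w)\zeta|\le1$. Since $|w_0|\le1$, inequality \eqref{eq:Xi} remains true if we add
$(|\sigma(\hat w)\zeta|/|L\hat w|)^\eta$ to $\Xi$. This term has bounded expectation by H\"older's inequality. Hence
Lemma~\ref{lem:growth} holds in the cylinder.

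In $G_H$ we call a step \emph{regular} if $e(z)\ge3+\Delta$. No chord through the segment then meets an end, and we
proceed exactly as in the cylinder. In an irregular step we use the radius $\Gamma\delta_H$ and the linear part
\eqref{eq:L} formed with all $d+1$ coordinates. We take the largest $\beta\le1$ such that
$\beta|(w,w_0)|\le\Gamma\delta_H$ and the image segment is admissible.

In both cases $w'$ is $\beta$ times a vector in $w+\R\theta$. As $|(w,w_0)|\le2$, we get
\[
\frac{|w|}{|w'|}\le\frac{1}{\sqrt{1-\langle\hat w,\theta\rangle^2}}
\Big(1+\frac2{\Gamma\delta_H}+\frac{4\Lambda}{\min\{\rho(x'),e(z')\}}\Big),
\]
where $\Lambda$ is the norm of the linear part. The proofs of \eqref{eq:moments} and \eqref{eq:rho} apply to the box,
and they give $\EE\Lambda^{1/2}\le C$ as well. So H\"older's inequality yields
\begin{equation}\label{eq:A3}
\EE(|w|/|w'|)^\eta\le C\delta_H^{-\eta}.
\end{equation}

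Divide time into blocks of length $T$. After the first step of each block we make a \emph{shift}. It moves the center by
$\pm(w,w_0)/2$, so that the height becomes $z-\sgn(z)|w_0|/2$, and it divides the half-axis by $4$. The new segment is
admissible and lies in the old one. The value of $\delta_H$ at the center decreases at most by a factor $2$.

Let $z_m$, $\delta_m$ and $V_m$ be the values of $z$, $\delta_H$ and $|w|^{-\eta}$ at the start of block $m$, and let
$\EE_m$ denote conditional expectation at that time. Let $V'_{m+1}$ be the value which would result from running this
block in the cylinder with the same drivers. By Lemma~\ref{lem:growth} and the bound for $\delta_H$, we can fix $T$,
depending only on $d$, such that
\begin{equation}\label{eq:A4}
\EE_mV'_{m+1}\le V_m/4+C,\qquad\limsup_{m\to\infty}\EE\,\delta_m^{-\eta}\le C .
\end{equation}

\subsection*{Three averages}

Start from any fixed admissible segment. For events $E_m$ put $\av(E_m)=\limsup_NN^{-1}\sum_{m<N}\PP(E_m)$. Let
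$V_*,R',R\ge10$ and $H\ge10\max\{R,R'\}$.

First we show that the center is rarely near an end:
\begin{equation}\label{eq:A5}
\av\big(e(z_m)\le R'\big)\le C(R')/H .
\end{equation}
Choose a $C^2$ function $F$ on $[0,\infty)$ which equals $\sqrt{1+r^2}$ for $r\le H/4$, is constant for $r\ge H/2$, and
satisfies $0\le F'\le1$ and $F''\ge-C/H$. Evaluate it at the distance $r$ from the center to one fixed end. A shift never
decreases $F$. By Taylor's formula and \eqref{eq:A1}, the expected increment of $F$ in a step is at least $-C/H$. If
$r\le R'$, then \eqref{eq:A2} and the strict convexity of $F$ on $[0,R'+2]$ improve this to $c(R')-C/H$. Since $F$ is
bounded, summation over time proves \eqref{eq:A5}.

Let $E_m$ be the event that block $m$ contains an irregular step. If $e(z_m)>R'$, this requires the values of $\Delta$ in
the block to add up to at least $R'-4$. Hence $\av(E_m)\le C/R'+C(R')/H$.

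Next we show that the segment is rarely short:
\begin{equation}\label{eq:A6}
\av(V_m>V_*)\le C/V_*+C\av(E_m)^{1/2}.
\end{equation}
Let $\Psi(V)=\log(1+V/V_*)$. By Jensen's inequality and \eqref{eq:A4},
\[
\EE_m\Psi(V'_{m+1})-\Psi(V_m)\le-\tfrac25\,1_{V_m>V_*}+C/V_* .
\]
Outside $E_m$ we have $V_{m+1}=V'_{m+1}$, and always
\[
\Psi(V_{m+1})-\Psi(V'_{m+1})\le\log^+(V_{m+1}/V_m)+\log^+(V_m/V'_{m+1}).
\]
By \eqref{eq:A3}, the bound for $\delta_H$ and \eqref{eq:moments}, the right side has conditional second moment at most
$C\delta_m^{-\eta}$. Now sum over $m$, and use $\Psi\ge0$, the Cauchy--Schwarz inequality and \eqref{eq:A4}. This proves
\eqref{eq:A6}.

Finally we show that
\begin{equation}\label{eq:A7}
\av\big(V_m\le V_*,\ e(z_m)>R',\ |z_m|\ge R+1\big)\le C(V_*)/R .
\end{equation}
Let $\Phi(z)=\sqrt{R^2+z^2}$, so that $0\le\Phi''\le1/R$. By \eqref{eq:A1}, a step increases $\Phi$ by at most $C/R$ in
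expectation. A shift changes it by at most $-\frac14|w_0|1_{|z|\ge R}+1/R$.

Suppose that the event in \eqref{eq:A7} holds and that the first step of the block has $\Delta\le1$. Then this step is
regular and ends at a height of modulus at least $R$. It produces $w_0'=\beta(w_0-\sigma(w)\zeta)$. The quantity
$\EE(|w_0'|1_{\Delta\le1})$ is positive, because $\sigma(w)\ne0$ with positive probability by \eqref{eq:gain} and
$p(x)>0$. By Fatou's lemma it is a lower semicontinuous function of $(x,w,w_0)$. It is therefore at least $c(V_*)$ on the
compact set where $V_*^{-1/\eta}\le|w|\le\rho(x)/2$ and $|w_0|\le1$. Since $\Phi$ is bounded on $G_H$, summation over the
blocks proves \eqref{eq:A7}.

\subsection*{Conclusion}

Choose $V_*$, $R'$, $R$ and $H$ large, in this order. By \eqref{eq:A5}--\eqref{eq:A7} we can achieve
$\av(|z_m|\ge R+1)\le\eps/4$. Within a block the height of the center changes by $R$ or more with probability at most
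$C/R\le\eps/4$. Thus the expected proportion of the first $n$ centers with height below $2R+1$ has lower limit at least
$1-\eps/2$. By Fatou's lemma for upper limits, with positive probability this proportion has upper limit at least
$1-\eps/2$. Choose a CUD driver sequence in this event.

As in Remark~\ref{rem:lift}, some point of the initial segment has a trajectory which lies in all the segments. Its height
differs from that of the center by at most $1$. The test set $\{z<2R+2\}$ has measure at most $2/H\le\eps/2$. So the
discrepancy of this trajectory has upper limit at least $1-\eps$.

For a prescribed starting point, take the initial segment on a generic chord through that point. Each point of the segment
can then be reached by one additional term at the beginning of the driver sequence. \qed

\section{Proof of Proposition~\ref{prop:ball}}\label{app:ball}

Let $x^\perp=x-\langle x,\theta\rangle\theta$. On the closed ball,
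\[
\varphi(x;u)=x^\perp+(2\ups-1)\sqrt{1-|x^\perp|^2}\;\theta ,
\]
which is continuous in $(x,\theta,\ups)$. Identify $x$ with the point $(x,r)$, $r=\sqrt{1-|x|^2}$, of the upper hemisphere
in $\R^{d+1}$. The update keeps $x^\perp$. It replaces the planar component $a=(\langle x,\theta\rangle,r)$ by $|a|$ times a
unit vector which depends only on $\ups$. For two states, the squared distance in $\R^{d+1}$ therefore decreases by
\[
|a-\tilde a|^2-(|a|-|\tilde a|)^2\ge0 .
\]
For distinct states this is positive for some $\theta$. If $r=\tilde r=0$, take $\theta$ parallel to $x-\tilde x$, and
otherwise take it parallel to $\tilde rx-r\tilde x\ne0$. The expected decrease is thus continuous and positive off the
diagonal. By compactness, the distance between two trajectories with the same random driver tends to zero almost surely.

Let $\Delta_k(u_1,\dots,u_k)$ be the diameter of the image of the closed ball after $k$ updates. The updates are nonexpansive
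on the hemisphere, so a finite net shows that $\EE\Delta_k\to0$. Both $\Delta_k$ and the image of the origin after $k$
updates are bounded and almost everywhere continuous functions of $(u_1,\dots,u_k)$. Hence they are Riemann integrable.

Let $F$ be $1$-Lipschitz and let $\mathcal U$ be CUD. Compare $\varphi_t(x;\mathcal U)$ with the image of the origin under
$u_{t-k+1},\dots,u_t$. This gives
\[
\limsup_{n\to\infty}\Big|\frac1n\sum_{t=1}^nF(\varphi_t(x;\mathcal U))-K^kF(0)\Big|\le\EE\Delta_k .
\]
Letting $k\to\infty$, we see that the empirical distributions converge weakly to $\pi$. The distribution function of $\pi$ is
continuous, so the convergence is uniform over $\mathscr A$. \qed

\end{document}
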